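# A Short Proof of the Regret Bound for Sparsity-Aware Model-Based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

SAMBL (Kirschstein, 2026) learns to control an unknown, row-sparse linear system by alternating LASSO estimation with certainty-equivalent planning over a finite horizon. Its main theorem splits the regret into a transient and a logarithmic tail, assuming score concentration, a restricted eigenvalue condition, and regularity of the planner. We give a short proof from the first two assumptions alone, for a square-integrable initial state.

The key observation is that the policy planned for a wrong model is exactly optimal for the true system under a perturbed cost. Its excess cost is therefore quadratic in the model error. No Riccati equation is differentiated in its parameters or compared with another, and the optimal policy is never used. The LASSO penalty also keeps every estimate in one fixed bounded set. This closes a gap in the original treatment of the early episodes, and it gives the logarithmic bound, with a system-dependent constant, without a basin-entry hypothesis or a doubling schedule.

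## Notation

| Symbol | Meaning |
|---|---|
| $z=(x,u)\in\mathbb R^{d+p}$ | Stacked state and control |
| $\Theta_\star=[A_\star\ B_\star]$, $\theta_{\star,i}$ | True parameter matrix and its row $i$ |
| $W=\operatorname{diag}(Q,R)$ | Cost matrix |
| $v_{\mathcal S}$ | The vector $v$ with its entries outside $\mathcal S$ set to zero |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Operator and Frobenius norms of a matrix |
| $\langle a,b\rangle=\mathbb E\int_0^T a^\top b\,\mathrm dt$, $\lVert\cdot\rVert_{L^2}$ | Inner product of processes and its norm |

# 1 Introduction

## 1.1 Acting on a Wrong Model

A model-based agent plans with an estimate of its environment and pays for the error in that estimate. In finite-horizon linear-quadratic control, the price is quadratic in the error. An error of order $m^{-1/2}$ after $m$ episodes then costs order $1/m$, and these costs add up to a logarithm. Kirschstein (2026, Theorem 1) uses this mechanism to bound the regret of SAMBL, whose estimator exploits sparsity in the dynamics.

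The quadratic price is usually derived by studying how the optimal controller moves when the model moves. We avoid that question by transferring the model error from the dynamics to the cost. What remains is a perturbed quadratic minimisation over a fixed affine space, which its first-order condition settles in one line.

## 1.2 Related Work

### 1.2.1 The Cost of Certainty Equivalence

The quadratic bound itself is well known. In discrete time with an infinite horizon, Mania et al. (2019) bound the perturbation of the Riccati solution, pass to the gain, and apply a cost-difference identity. Basei et al. (2022) prove the bound on bounded parameter sets in the episodic continuous-time setting, using regularity of the Riccati solution obtained from the implicit function theorem. Theirs is the closest earlier statement to our Proposition 1.

Szpruch et al. (2021) treat classes of convex costs, building on Lipschitz stability of the optimal feedback. Blanchet et al. (2026) obtain a quadratic loss for fitted value functions by propagating their gradient error relative to the optimal value function.

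The shortest earlier route we know is the one in Kirschstein (2026). It assumes that the Riccati solution is twice continuously differentiable in the model, invokes the optimality theorem for the linear-quadratic regulator (LQR), and applies Taylor's theorem. Our proof uses none of these three ingredients.

### 1.2.2 Exchanging Model Error for Cost Error

Asking which cost a given feedback minimises goes back to Kalman (1964). Gros & Zanon (2020, Theorem 1) show that a wrong model with a modified stage cost reproduces the true optimal policy. Our identity (3.4) is a continuous-time form of their idea with the two systems exchanged, and it is derived by the classical completion of squares. We combine it with the standard fact that the suboptimality in a strongly convex problem is bounded by the squared gradient (Polyak, 1963). We are not aware of an earlier proof of the quadratic bound by this combination.

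### 1.2.3 Sparse Estimation

The restricted eigenvalue analysis of the LASSO is due to Bickel et al. (2009). Arguing from the subgradient condition is also established practice (Koltchinskii et al., 2011; Dalalyan et al., 2017), and the bound $\lVert\hat\theta\rVert_1\le3\lVert\theta_\star\rVert_1$ is familiar from slow-rate analyses (Wainwright, 2019, Chapter 7). Lemma 1 is therefore not new as statistics. It reads both facts off one inequality, and we use the $\ell_1$ bound to control the early episodes.

## 1.3 Contributions and Outline

Section 2 recalls the problem and the algorithm. Section 3 contains the contributions.

- **A shorter proof (Sections 3.2–3.4).** Under the two statistical assumptions of the original theorem, the result follows from one first-order condition for the estimator, one for the planner, and a summation.
- **A slightly stronger statement (Sections 3.4–3.5).** The regularity assumption is removed, estimates outside the basin are covered, and the $1/m$ rate holds from the second episode.

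# 2 Method

The setting and the algorithm are those of Kirschstein (2026).

## 2.1 Problem Formulation

**Dynamics.** On $[0,T]$, the state $x\in\mathbb R^d$ and the control $u\in\mathbb R^p$ satisfy

$$\mathrm dx=\Theta_\star z\,\mathrm dt+\sigma\,\mathrm dw,\qquad x(0)=x_0. \tag{2.1}$$

Here $w$ is a Brownian motion independent of $x_0$, and $\Sigma_0:=\mathbb E[x_0x_0^\top]$ is finite. Each row support $\mathcal S_i:=\operatorname{supp}\theta_{\star,i}$ has at most $s$ elements.

**Trajectories.** Let $\mathcal Z$ be the set of processes $z=(x,u)$ that solve (2.1) with $u$ progressively measurable and $\lVert u\rVert_{L^2}<\infty$. They all share the same $x_0$ and $w$. Since (2.1) is linear, $\mathcal Z$ is an affine subspace of $L^2$.

**Cost.** Given $Q\succeq0$ and $R\succ0$, put

$$J(z):=\langle z,Wz\rangle,\qquad J_\star:=\inf_{z\in\mathcal Z}J(z).$$

Every feedback policy of finite cost generates an element of $\mathcal Z$. Proposition 1 with $\Theta=\Theta_\star$ will show that a feedback policy attains the infimum, so $J_\star$ is also the optimum over such policies.

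**Regret.** The regret $r_m$ is the cost of the policy chosen for episode $m$, minus $J_\star$. The cumulative regret is $R_M:=\sum_{m=1}^Mr_m$.

## 2.2 The SAMBL Algorithm

**Estimator.** Each episode supplies $H=T/\Delta t$ Euler–Maruyama transitions. After $m$ episodes, the $N_m=mH$ state–control pairs form the rows of a design matrix $Z$. The state increments divided by $\Delta t$ form a response matrix $Y$, with

$$Y_{:,i}=Z\theta_{\star,i}+\varepsilon_i$$

and noise level $\bar\sigma=\sigma/\sqrt{\Delta t}$. Fix $M$ and a failure level $\delta\in(0,1)$. Row $i$ of the estimate $\hat\Theta_m$ is any minimiser of

$$\frac1{2N_m}\lVert Y_{:,i}-Z\theta\rVert_2^2+\lambda_m\lVert\theta\rVert_1,\qquad \lambda_m:=c_\lambda\bar\sigma\sqrt{\frac{\log((d+p)Md/\delta)}{N_m}}. \tag{2.2}$$

**Planner.** For a model $\Theta=[A\ B]$, the planner computes

$$-\dot P=A^\top P+PA-PBR^{-1}B^\top P+Q,\qquad P(T)=0,\qquad K:=-R^{-1}B^\top P. \tag{2.3}$$

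For every $\Theta$, this equation has a unique solution on $[0,T]$, and the solution is symmetric positive semidefinite (Yong & Zhou, 1999, Chapter 6). This fact is needed to define the algorithm, and it is the only result of control theory that we cite.

Write $F(\Theta)$ for the cost of the feedback $u=Kx$ on the true system (2.1). The first episode may be spent on exploration. Each later episode uses the feedback planned from the latest estimate, without added excitation, so

$$r_m=F(\hat\Theta_{m-1})-J_\star\qquad(m\ge2). \tag{2.4}$$

# 3 Regret Analysis

We state the assumptions, bound the estimation error, convert it into per-episode regret, and sum over episodes. Section 3.5 compares the outcome with the original theorem.

## 3.1 Assumptions

We keep the first two assumptions of Kirschstein (2026).

**Assumption 1** (Adaptive score concentration)**.** There is $c_\varepsilon>0$ such that, for each row $i$, episode $m$ and level $\delta'\in(0,1)$, with probability at least $1-\delta'$,

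$$\Big\lVert\frac1{N_m}Z^\top\varepsilon_i\Big\rVert_\infty\le c_\varepsilon\bar\sigma\sqrt{\frac{\log((d+p)/\delta')}{N_m}}.$$

**Assumption 2** (Restricted eigenvalue on row cones)**.** There is $\kappa>0$ such that, for each row $i$ and episode $m$,

$$\frac1{N_m}\lVert Zv\rVert_2^2\ge\kappa\lVert v\rVert_2^2\qquad\text{whenever}\quad\lVert v_{\mathcal S_i^c}\rVert_1\le3\lVert v_{\mathcal S_i}\rVert_1.$$

We use Assumption 2 only pathwise. If it fails with some probability, that probability is simply added to $\delta$ below.

## 3.2 Bounding the Estimation Error

Define

$$\Lambda:=\frac{ds\,\bar\sigma^2\log((d+p)Md/\delta)}{H},\qquad C_0:=\frac{9c_\lambda^2}{4\kappa^2},\qquad \mathcal K:=\{\Theta:\lVert\theta_i\rVert_1\le3\lVert\theta_{\star,i}\rVert_1\text{ for every row }i\}.$$

The set $\mathcal K$ is bounded and depends on $\Theta_\star$ alone.

**Lemma 1** (Confinement and estimation rate)**.** *Under Assumptions 1 and 2, with $c_\lambda\ge2c_\varepsilon$, with probability at least $1-\delta$,*

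$$\hat\Theta_m\in\mathcal K\qquad\text{and}\qquad\lVert\hat\Theta_m-\Theta_\star\rVert_F^2\le\frac{C_0\Lambda}{m}\qquad\text{for all }1\le m\le M.$$

*Proof.* Take $\delta'=\delta/(Md)$ in Assumption 1. By a union bound, with probability at least $1-\delta$, all $Md$ scores $g=Z^\top\varepsilon_i/N_m$ satisfy $\lVert g\rVert_\infty\le\lambda_m/2$. On this event, fix $m$ and $i$ and drop them from the notation. Put $\Delta:=\hat\theta-\theta_\star$ and $G:=Z^\top Z/N$.

The first-order condition for (2.2) is $G\Delta=g-\lambda\xi$, where $|\xi_j|\le1$ and $\xi_j\hat\theta_j=|\hat\theta_j|$. Hence

$$|(G\Delta)_j|\le\tfrac32\lambda,\qquad\hat\theta_j(G\Delta)_j\le-\tfrac12\lambda|\hat\theta_j|.$$

For any splitting $\Delta=\alpha+\beta$ with $\beta_j\in\{0,\hat\theta_j\}$ for all $j$, it follows that

$$0\le\Delta^\top G\Delta\le\tfrac12\lambda\big(3\lVert\alpha\rVert_1-\lVert\beta\rVert_1\big). \tag{3.1}$$

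The splitting $(\alpha,\beta)=(-\theta_\star,\hat\theta)$ gives $\lVert\hat\theta\rVert_1\le3\lVert\theta_\star\rVert_1$, which is the first claim.

The splitting $(\alpha,\beta)=(\Delta_{\mathcal S},\Delta_{\mathcal S^c})$ places $\Delta$ in the cone of Assumption 2, and then gives

$$\kappa\lVert\Delta\rVert_2^2\le\tfrac32\lambda\lVert\Delta_{\mathcal S}\rVert_1\le\tfrac32\lambda\sqrt s\,\lVert\Delta\rVert_2.$$

Thus $\lVert\Delta\rVert_2^2\le9s\lambda^2/(4\kappa^2)$. Sum over the $d$ rows and use $ds\lambda_m^2=c_\lambda^2\Lambda/m$. □

## 3.3 Bounding the Per-Episode Regret

The next result concerns a fixed model and uses neither assumption.

**Proposition 1** (Quadratic cost of a wrong model)**.** *If $\lVert\Theta\rVert\le b$ and $\lVert\Theta_\star\rVert\le b$, then*

$$F(\Theta)-J_\star\le L\,\lVert\Theta-\Theta_\star\rVert_F^2,$$

*where $L<\infty$ depends only on $b$, $T$, $\sigma$, $\lVert Q\rVert$, $\lVert R^{-1}\rVert$ and $\lVert\Sigma_0\rVert$.*

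*Proof.* Let $P$ and $K$ be given by (2.3), and let $\hat z\in\mathcal Z$ be the trajectory of the feedback $u=Kx$. Let $D(t)$ be the symmetric matrix defined by

$$z^\top Dz=2x^\top P(\Theta-\Theta_\star)z.$$

*The feedback minimises a perturbed cost.* Completing the square in (2.3) gives, for every vector $z=(x,u)$,

$$x^\top\dot Px+2x^\top P\Theta z+z^\top Wz=(u-Kx)^\top R(u-Kx). \tag{3.2}$$

Along any $z\in\mathcal Z$, apply Itô's formula to $x^\top Px$. The stochastic integral has mean zero because $x\in L^2$, and $P(T)=0$. Hence

$$\mathbb E\int_0^T\big(x^\top\dot Px+2x^\top P\Theta_\star z\big)\,\mathrm dt=-c, \tag{3.3}$$

where $c:=\operatorname{tr}(P(0)\Sigma_0)+\sigma^2\int_0^T\operatorname{tr}P\,\mathrm dt$ does not depend on $z$. Integrating (3.2) and subtracting (3.3) yields

$$\langle z,(W+D)z\rangle=c+\langle u-Kx,R(u-Kx)\rangle. \tag{3.4}$$

So $\hat z$ minimises the left-hand side over the affine space $\mathcal Z$. The derivative at $\hat z$ along any line in $\mathcal Z$ therefore vanishes:

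$$\langle(W+D)\hat z,h\rangle=0\qquad\text{whenever }\hat z+h\in\mathcal Z. \tag{3.5}$$

*It nearly minimises the true cost.* Write such an $h$ as $(y,v)$. The noise and the initial state cancel in a difference of trajectories, so

$$y(t)=\int_0^te^{A_\star(t-\tau)}B_\star v(\tau)\,\mathrm d\tau.$$

Cauchy–Schwarz gives $\lVert y\rVert_{L^2}\le bTe^{bT}\lVert v\rVert_{L^2}$, and thus

$$\lVert h\rVert_{L^2}^2\le\gamma\langle v,Rv\rangle\le\gamma\langle h,Wh\rangle,\qquad\gamma:=\lVert R^{-1}\rVert\big(1+b^2T^2e^{2bT}\big).$$

Expanding $J$ and using (3.5),

$$J(\hat z)-J(\hat z+h)=2\langle D\hat z,h\rangle-\langle h,Wh\rangle\le2\lVert D\hat z\rVert_{L^2}\lVert h\rVert_{L^2}-\gamma^{-1}\lVert h\rVert_{L^2}^2\le\gamma\lVert D\hat z\rVert_{L^2}^2.$$

Taking the supremum over $h$ gives

$$F(\Theta)-J_\star\le\gamma\lVert D\hat z\rVert_{L^2}^2. \tag{3.6}$$

*Size of the perturbation.* Apply variation of constants to (2.3) and drop the negative semidefinite quadratic term:

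$$0\preceq P(t)\preceq\int_0^{T-t}e^{A^\top\tau}Qe^{A\tau}\,\mathrm d\tau.$$

Thus $\lVert P\rVert\le c_P:=T\lVert Q\rVert e^{2bT}$ and $\lVert K\rVert\le c_K:=\lVert R^{-1}\rVert bc_P$. The state of $\hat z$ solves a linear equation whose drift matrix $A_\star+B_\star K$ has norm at most $b(1+c_K)$. Variation of constants for that equation gives

$$\big\lVert\mathbb E[\hat z(t)\hat z(t)^\top]\big\rVert\le c_z:=(1+c_K^2)\,e^{2b(1+c_K)T}\big(\lVert\Sigma_0\rVert+\sigma^2T\big).$$

Finally, $\lVert D\rVert_F\le2c_P\lVert\Theta-\Theta_\star\rVert_F$, so

$$\lVert D\hat z\rVert_{L^2}^2=\int_0^T\operatorname{tr}\big(D\,\mathbb E[\hat z\hat z^\top]D\big)\,\mathrm dt\le4Tc_P^2c_z\lVert\Theta-\Theta_\star\rVert_F^2.$$

With (3.6), this proves the claim for $L=4\gamma Tc_P^2c_z$. □

## 3.4 Main Results

For a bounded set $\mathcal V$ of models and $q\in\{1,2\}$, let $L_q(\mathcal V)$ be the least nonnegative constant such that

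$$F(\Theta)-J_\star\le L_q(\mathcal V)\lVert\Theta-\Theta_\star\rVert_F^q\qquad\text{for all }\Theta\in\mathcal V.$$

Proposition 1 makes $L_2(\mathcal V)$ finite. So is $L_1(\mathcal V)$, which is at most $L_2(\mathcal V)\sup_{\mathcal V}\lVert\Theta-\Theta_\star\rVert_F$.

Let $\mathcal U$, the *basin*, be the closed Frobenius ball around $\Theta_\star$ of any radius $\varepsilon_0>0$. Set

$$C_1:=2\sqrt{C_0}\,L_1(\mathcal K),\qquad C_2:=2C_0L_2(\mathcal U),\qquad C_3:=C_0L_2(\mathcal K).$$

These constants depend only on the control problem, on $c_\lambda/\kappa$ and, for $C_2$, on $\varepsilon_0$.

**Theorem 1** (Regret decomposition)**.** *Run SAMBL as in Section 2.2 with $c_\lambda\ge2c_\varepsilon$. Under Assumptions 1 and 2, the following hold simultaneously with probability at least $1-\delta$.*

*(i) **Global bound.** For $2\le m\le M$ we have $r_m\le C_1\sqrt{\Lambda/(m-1)}$, and*

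$$R_M\le r_1+C_1\sqrt{M\Lambda}.$$

*(ii) **Transient–logarithmic decomposition.** Suppose that $1\le m_0\le M$ and that $\hat\Theta_m\in\mathcal U$ for $m_0\le m\le M$. Then $r_m\le C_2\Lambda/(m-1)$ for $m_0<m\le M$, and*

$$R_M\le r_1+C_1\sqrt{m_0\Lambda}+C_2\Lambda\log\frac M{m_0}.$$

*(iii) **Logarithmic bound without basin entry.** For $2\le m\le M$ we have $r_m\le C_3\Lambda/(m-1)$, and*

$$R_M\le r_1+C_3\Lambda(1+\log M).$$

*Proof.* On the event of Lemma 1, equation (2.4) gives

$$r_m\le L_q(\mathcal V)\Big(\frac{C_0\Lambda}{m-1}\Big)^{q/2}\qquad\text{whenever }\hat\Theta_{m-1}\in\mathcal V, \tag{3.7}$$

and $\mathcal V=\mathcal K$ is always allowed.

For (i), take $(q,\mathcal V)=(1,\mathcal K)$ and use $\sum_{k=1}^{n-1}k^{-1/2}\le2\sqrt n$ with $n=M$.

For (ii), do the same with $n=m_0$, and take $(q,\mathcal V)=(2,\mathcal U)$ for $m>m_0$. Since $1/k\le2\log(1+1/k)$ for $k\ge1$, we have $\sum_{k=m_0}^{M-1}1/k\le2\log(M/m_0)$.

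For (iii), take $(q,\mathcal V)=(2,\mathcal K)$ and use $\sum_{k=1}^{M-1}1/k\le1+\log M$. □

## 3.5 Comparison with the Original Theorem

**The statement.** Parts (i) and (ii) are Theorem 1 of Kirschstein (2026), without its Assumption 3 on closed-loop regularity. Part (iii) gives the order $\Lambda\log M$ with no condition on $m_0$. The original obtains such a bound in its Corollary 2 by changing the algorithm to a doubling schedule.

**The constants.** The original constants are built from

$$\bar L_1:=\sup_{\mathcal U}\lVert\nabla F\rVert_F,\qquad\bar L_2:=\tfrac12\sup_{\mathcal U}\lVert\nabla^2F\rVert.$$

When $F$ is twice continuously differentiable, Taylor's theorem gives $L_q(\mathcal U)\le\bar L_q$. We need this only for the comparison. It shows that our $C_2$ is at most half of the original $9c_\lambda^2\bar L_2/\kappa^2$. If all estimates lie in $\mathcal U$, then (3.7) allows $\mathcal U$ in place of $\mathcal K$, and $C_1$ becomes at most the original $3c_\lambda\bar L_1/\kappa$.

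**The early episodes.** The original proof establishes its Lipschitz bound on $\mathcal U$ and then applies it to early estimates, which need not lie in $\mathcal U$. For those estimates the constant must be defined differently. Indeed, $\nabla F(\Theta_\star)=0$, so $\bar L_1$ tends to zero as $\mathcal U$ shrinks, whereas the regret does not depend on $\mathcal U$. Taking the constant over $\mathcal K$ repairs the argument and introduces no dependence on $M$ or $\delta$.

**The argument.** The table lists what each proof uses.

| Step | Kirschstein (2026) | This proof |
|---|---|---|
| Estimation rate | Three lemmas and a proposition | Union bound and inequality (3.1) |
| Estimates outside the basin | Not covered | The same inequality (3.1) |
| Dependence of $P$ on $\Theta$ | Assumed twice continuously differentiable | Only a bound on $\lVert P\rVert$ |
| LQR optimality theorem | Needed for $\nabla F(\Theta_\star)=0$ | Not used; recovered at $\Theta=\Theta_\star$ |
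| Quadratic bound | Smoothness of $F$ and Taylor's theorem | First-order condition (3.5) |

# 4 Conclusion

## 4.1 Summary

Under score concentration and a restricted eigenvalue condition, the regret bound for SAMBL follows from two first-order conditions. That of the LASSO makes the estimates bounded and accurate. That of the perturbed control problem makes the excess cost quadratic in their error.

## 4.2 Limitations

As in the original theorem, Assumptions 1 and 2 are hypotheses on the closed-loop data, and we do not derive them from the dynamics. We also keep its convention that the data follow the Euler–Maruyama regression while the cost is evaluated in continuous time.

The explicit constant in Proposition 1 is crude, growing doubly exponentially in $bT$. For fixed $\varepsilon_0$ and $c_\lambda/\kappa$, it bounds $C_2$ independently of the dimensions as long as $T$, $\sigma$ and the relevant operator norms stay bounded. The radius of $\mathcal K$ can grow with $d$, however, so we make no such claim for $C_1$ or $C_3$. Part (ii) may therefore be numerically much sharper than part (iii).

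# References

Basei, M., Guo, X., Hu, A., and Zhang, Y. Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon. *Journal of Machine Learning Research*, 23(178):1–34, 2022.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics*, 37(4), 2009.

Blanchet, J., Hao, L., and Xu, R. Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758, 2026.

Dalalyan, A. S., Hebiri, M., and Lederer, J. On the prediction performance of the Lasso. *Bernoulli*, 23(1):552–581, 2017.

Gros, S. and Zanon, M. Data-driven economic NMPC using reinforcement learning. *IEEE Transactions on Automatic Control*, 65(2), 2020. arXiv:1904.04152.

Kalman, R. E. When is a linear control system optimal? *Journal of Basic Engineering*, 86(1):51–60, 1964.

Kirschstein, N. *Sample-Efficient Reinforcement Learning under Sparse Dynamics*. MSc thesis, Technical University of Munich, 2026.

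Koltchinskii, V., Lounici, K., and Tsybakov, A. B. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *The Annals of Statistics*, 39(5):2302–2329, 2011.

Mania, H., Tu, S., and Recht, B. Certainty equivalence is efficient for linear quadratic control. In *Advances in Neural Information Processing Systems*, volume 32, 2019.

Polyak, B. T. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4):864–878, 1963.

Szpruch, L., Treetanthiploet, T., and Zhang, Y. Exploration-exploitation trade-off for continuous-time episodic reinforcement learning with linear-convex models. arXiv:2112.10264, 2021.

Wainwright, M. J. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

Yong, J. and Zhou, X. Y. *Stochastic Controls: Hamiltonian Systems and HJB Equations*. Springer, 1999.
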